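# Recommend-to-Match Through a Matching Benchmark: Shorter Proofs and Sharper Guarantees

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform recommends each demand to at most $\theta$ suppliers, who accept at random, and then assigns it to the best one who accepts. Liu, Liu, and Qi (2025) propose an exponential cone policy for this problem. Their main results, Theorems 1 and 2, bound its approximation gap. **Methodology/results:** We derive both theorems, and the extension to correlated responses, from one chain of three inequalities. The chain compares the policy with a deterministic maximum-weight matching. The argument never evaluates the cone objective at the stochastic optimum and needs no lower bound on that optimum. It gives slightly stronger bounds and covers a case that the original proof misses. **Managerial implications:** The general guarantee is explained by one fact: the best suppliers on the policy's lists form a matching of nearly maximum utility.

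## 1. Introduction

Crowdsourcing platforms cannot compel a worker to take a job, so many of them offer each job to several workers at once. Choosing these offers means maximizing a sum of expected maxima, which is hard to do at scale. Liu, Liu, and Qi (2025), henceforth LLQ, replace each expected maximum with a log-sum-exp surrogate and solve the resulting mixed-integer exponential cone program (MIECP).

Their analysis compares the policy with the optimal stochastic solution. It converts between the true and surrogate objectives in both directions, which leaves an additive error. To make this error relative, it bounds the stochastic optimum from below by constructing and evaluating a feasible solution. This is done separately for each theorem, in four steps for Theorem 1 and five for Theorem 2, on top of two lemmas.

We instead use the largest total utility $W$ of a one-to-one matching as the benchmark. Our contributions are as follows.

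1. **One argument for all the guarantees.** The policy's value is bounded below, and the optimum above, in terms of the same number $W$. Dividing the two gives a relative bound directly (Proposition 1). The optimality comparison is made once and does not involve the joint law of the responses.
2. **Fewer ingredients.** We need no conversion between the two objectives and no lower bound on the stochastic optimum. The rank-by-rank expansion, the conditioning on the number of acceptances, and the binomial summation in LLQ's proof of Theorem 1 also disappear.
3. **Stronger conclusions.** Our bounds imply those of LLQ for every supply-to-demand ratio. The proof also applies when the stochastic optimum leaves a demand unserved, where the original comparison breaks down (Remark 1).

## 2. Literature Review

Two lines of work bear on our argument.

### 2.1. Matching with Random Rejections

The closest work is LLQ. The model, the policy, and the bounds that we reprove are theirs. So is the idea of estimating a list by its highest-utility supplier, which appears in their Lemma 3 together with the standard log-sum-exp estimate (Boyd and Vandenberghe 2004, Section 3.1.5). We prove the elementary estimates of this kind that we use. What is new here is the benchmark and the steps it removes.

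Ekbatani et al. (2026) study the same objective without the cap $\theta$, prove APX-hardness, and give a deterministic $(1-1/e)$-approximation. Their guarantees concern other algorithms. We know of no analysis of the cone policy besides that of LLQ.

### 2.2. Nash Social Welfare

After exponentiation, the surrogate is a product of additive valuations, that is, a Nash welfare objective. Matchings that give each agent one item are a standard tool for such objectives (Garg, Kulkarni, and Kulkarni 2020; Garg, Husić, and Végh 2020), and our benchmark is in that spirit. When supply is scarce, the policy serves as many demands as possible and then maximizes the product of the nonzero factors. This parallels the convention of Caragiannis et al. (2019). None of our proofs relies on a result from these papers.

## 3. Model and Analysis

We first describe the problem and the policy, and then state the guarantees. All proofs are in Section EC.1.

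### 3.1. Problem Description and Formulation

There are $n$ demands and $m$ suppliers. Write $\gamma=m/n$ and $k=\min(n,m)$. Each pair $(i,j)$ has a utility $u_{ij}>0$ and a Bernoulli response $\tilde\xi_{ij}$ with mean $p_{ij}>0$. Let $\underline p$ and $\overline p$ be the smallest and largest $p_{ij}$.

A solution $\mathbf x$ gives the demands pairwise disjoint lists $S_i$ of at most $\theta$ suppliers, where $\theta\ge1$ is an integer. It *serves* demand $i$ if $S_i\neq\emptyset$, so it serves at most $k$ demands. Let $\mathbf x^\star$ solve

$$
\textbf{[SP]}:\quad \max_{\mathbf x}\ Obj^E(\mathbf x)=\sum_i\mathbb E\Big[\max_{j\in S_i}u_{ij}\tilde\xi_{ij}\Big],
$$

where an empty list contributes zero. We call the responses *independent* if different suppliers respond independently to the same demand. Dependence across demands is always allowed.

### 3.2. MIECP Approximation

Fix $\tau>0$. The policy $\mathbf x^A$ of LLQ is any optimal solution of

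$$
\textbf{[A-SP]}:\quad \max_{\mathbf x}\ \tau\sum_i\log Y_i(\mathbf x),\qquad Y_i(\mathbf x)=\sum_{j\in S_i}p_{ij}e^{u_{ij}/\tau}.
$$

Their program ECA-SP is this problem written in conic form. We use only the following property:

$$
\mathbf x^A\text{ maximizes } Z(\mathbf x)=\prod_{i:\,S_i\ne\emptyset}Y_i(\mathbf x)\text{ among the solutions that serve }k\text{ demands.}\tag{1}
$$

For $\gamma\ge1$, this restates A-SP. For $\gamma<1$, some $Y_i$ must vanish, and LLQ (Remark 2) define the policy by adding a sufficiently small $\epsilon>0$ inside the logarithm. As $\epsilon\to0$, the quantity $\epsilon^{k-n}\prod_i(Y_i(\mathbf x)+\epsilon)$ tends to $Z(\mathbf x)>0$ if $\mathbf x$ serves $k$ demands, and to zero otherwise. There are finitely many solutions, so (1) holds for all small $\epsilon$. The same is true if $\epsilon$ is added only to the vanishing $Y_i$.

### 3.3. Approximation Performance Analysis

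In each nonempty list, pick a supplier of highest utility and call it the *leader*. Define

- $U$, the total utility of the leaders of $\mathbf x^A$;
- $W$, the largest total utility of a one-to-one matching;
- $\delta=n\tau\log(\theta\overline p/\underline p)\ge0$;
- $\mathrm{Gap}=1-Obj^E(\mathbf x^A)/Obj^E(\mathbf x^\star)$.

**Proposition 1.** *Suppose that, for every demand and every list of at most $\theta$ suppliers, the probability that someone on the list accepts is at most $\rho$. Then*

$$
U\ge W-\delta,\qquad Obj^E(\mathbf x^\star)\le\rho W,\tag{2}
$$

*and*

$$
\mathrm{Gap}\le1-\frac{\underline p}{\rho}+\frac{\underline p\,\delta}{\rho W}.\tag{3}
$$

The guarantees of LLQ now follow by estimating $W$. We keep their theorem numbers. In each of (4)–(6), the last expression is their bound and the middle one is our sharper bound.

We begin with homogeneous probabilities and random utilities. Ties in the choice of $\mathbf x^A$ may be broken by any measurable rule.

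**Theorem 1.** *Let $\gamma=\theta$, and let the responses be independent with $p_{ij}=p$. Let the $u_{ij}$ be independent and uniform on $[a_i,b_i]$. Put*

$$
q=1-(1-p)^\theta,\quad A=\sum_i a_i,\quad B=\sum_i(b_i-a_i),\quad c=\frac{\theta/q-1/p+1}{\theta+1}.
$$

*Then $\delta=n\tau\log\theta$ and, with expectations taken over the utilities,*

$$
\frac{\mathbb E[Obj^E(\mathbf x^\star)-Obj^E(\mathbf x^A)]}{\mathbb E[Obj^E(\mathbf x^\star)]}
\le\frac{\frac pq\,\delta+\big(1-\frac pq\big)B}{A+\frac{\theta}{\theta+1}B}
\le\frac{\delta+\big(1-\frac pq\big)B}{A+cB}.\tag{4}
$$

In LLQ's example with $\theta=4$, $p=0.8$, $\tau=0.1$, and utilities in $[5,10]$, the bound improves from about 12.93% to about 12.27%.

We turn to arbitrary probabilities and utilities. If $\gamma<\theta$, let $D'$ consist of the $m-\lfloor\gamma\rfloor n$ demands with the largest utility lower bounds $a_i$. Otherwise let $D'=\emptyset$. Set $d_i=\lfloor\gamma\rfloor+1$ for $i\in D'$, and $d_i=\min(\lfloor\gamma\rfloor,\theta)$ for $i\notin D'$. As is implicit in LLQ, the denominators below are taken to be positive, which is automatic when all $a_i>0$.

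**Theorem 2.** *Let the responses be independent, and let $u_{ij}\ge a_i$ for all $i,j$. Put*

$$
\overline q=1-(1-\overline p)^\theta,\qquad L=\sum_{i:\,d_i\ge1}\big(1-(1-\underline p)^{d_i}\big)a_i .
$$

*Then*

$$
\mathrm{Gap}\le1-\frac{\underline p}{\overline q}+\frac{\underline p\,\delta}{\overline q\,W}
\le1-\frac{\underline p}{\overline q}+\frac{\underline p\,\delta}{L}.\tag{5}
$$

For $\theta=1$ and homogeneous probabilities, the bound is zero, so the policy is exact. Independence enters Theorem 2 only through the value of $\rho$, and the correlated case needs no separate analysis.

**Corollary 1.** *Let $u_{ij}\ge a_i$ for all $i,j$. Under any joint distribution of the responses,*

$$
\mathrm{Gap}\le1-\underline p+\frac{\underline p\,\delta}{W}\le1-\underline p+\frac{\delta}{\sum_{i\in T}a_i},\tag{6}
$$

*where $T=D'$ if $\gamma<1$, and $T$ is the set of all demands otherwise.*

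**Remark 1.** The change of benchmark also closes a gap in the original proof. Take $n=m=\theta\ge2$ and independent responses with $p_{ij}=p<1$. Give demand 1 utility $1$ with every supplier, and give all other pairs utility $\eta>0$.

Every solution that serves all demands, including $\mathbf x^A$, earns $p(1+(\theta-1)\eta)$. Listing all suppliers for demand 1 earns $q=1-(1-p)^\theta>p$. For small $\eta$, the optimum $\mathbf x^\star$ therefore leaves a demand unserved. That demand's surrogate value is $-\infty$, or $\tau\log\epsilon$ after regularization. It violates the third inequality of LLQ's Lemma 3, which their proof of Theorem 2 applies to $\mathbf x^\star$. Our proof does not evaluate the surrogate there.

As $\eta\to0$, the example also shows that the leading term $1-p/q$ of (5) cannot be lowered in the homogeneous case, for any $\tau$.

## 4. Concluding Remarks

The guarantees for the cone policy rest on the inequality $U\ge W-\delta$. The proof also shows their limits. A maximum-weight matching alone earns at least $\underline pW$, and hence at least a fraction $\underline p/\rho$ of the optimum. The general bound therefore gives no credit to backup suppliers. An explanation of the much smaller gaps in LLQ's heterogeneous experiments would have to account for them.

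## EC.1. Technical Proofs

### EC.1.1. Proof of Proposition 1

*Proof.* Let $M$ be a matching of utility $W$. Since utilities are positive, it serves $k$ demands. By (1),

$$
\underline p^{\,k}e^{W/\tau}\ \le\ Z(M)\ \le\ Z(\mathbf x^A)\ \le\ (\theta\overline p)^k e^{U/\tau}.
$$

The last inequality holds because each list has at most $\theta$ suppliers, none with higher utility than its leader. Taking logarithms and using $k\le n$ gives $U\ge W-\delta$.

A list earns nothing unless someone on it accepts, and then earns at most its leader's utility. The leaders of $\mathbf x^\star$ form a matching, so $Obj^E(\mathbf x^\star)\le\rho W$.

Each leader of $\mathbf x^A$ accepts with probability at least $\underline p$. Hence

$$
\frac{Obj^E(\mathbf x^A)}{Obj^E(\mathbf x^\star)}\ge\frac{\underline p\,U}{\rho W}\ge\frac{\underline p\,(W-\delta)}{\rho W},
$$

which is (3). ∎

### EC.1.2. Proof of Theorem 1

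*Proof.* Fix the utilities. Every list of $\mathbf x^A$ has $\theta$ suppliers. Otherwise, since $m=n\theta$, an unused supplier could be added to increase $Z$. Thus demand $i$ earns its leader's utility with probability $p$, and at least $a_i$ with a further probability $q-p$. By (2) and $W\le A+B$,

$$
Obj^E(\mathbf x^A)\ge p(W-\delta)+(q-p)A\ge qW-\big[p\delta+(q-p)B\big].
$$

Also $Obj^E(\mathbf x^\star)\le qW$, by (2) with $\rho=q$. The left side of (4) is therefore at most

$$
1-\frac{\mathbb E[Obj^E(\mathbf x^A)]}{q\,\mathbb E[W]}\le\frac{p\delta+(q-p)B}{q\,\mathbb E[W]}.
$$

Split the suppliers into $n$ fixed blocks of size $\theta$, and match demand $i$ to its best supplier in block $i$. The largest of $\theta$ independent uniform variables on $[0,1]$ has mean $\int_0^1(1-t^\theta)\,dt=\theta/(\theta+1)$. So $\mathbb E[W]\ge A+\frac{\theta}{\theta+1}B$, which proves the first inequality of (4).

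The second follows from $p\le q$ and $0<c\le\theta/(\theta+1)$. To check the bounds on $c$, note that

$$
\theta p(1-p)^{\theta-1}\le q\le\theta p.
$$

The left side is the probability of exactly one acceptance, and the right side is the union bound. The right inequality gives $c>0$. Multiplying the left one by $(1-p)/(pq)$ gives $\theta/q-\theta\le1/p-1$, that is, $c\le\theta/(\theta+1)$. ∎

### EC.1.3. Proof of Theorem 2 and Corollary 1

*Proof.* The first inequalities of (5) and (6) are (3) with $\rho=\overline q$ and $\rho=1$, respectively.

For the second inequalities, note that $T=\{i:d_i\ge1\}$ has $k$ elements. We can therefore match its demands to distinct suppliers $j(i)$, and

$$
\sum_{i\in T}a_i\le\sum_{i\in T}u_{i,j(i)}\le W.
$$

With $\underline p\le1$, this gives (6). Since $d_i\le\theta$, every coefficient in $L$ lies in $[0,\overline q]$. Hence $L\le\overline q\sum_{i\in T}u_{i,j(i)}\le\overline qW$, which gives (5). ∎
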